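\documentclass[11pt,a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}^1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\avg}{avg}

\title{Effective resistance and branched transport in point clouds}
\author{Claude}
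\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Region-based effective resistance (ER) measures how well two regions of a point cloud are separated. Since it takes every path into account, it is regarded as much less sensitive to added points than the shortest path.

We ask how small it can be made by adding a given number of points. For $n$ samples from a density on the $d$-dimensional torus and kernel radius $h$, we determine the exact limit of the least ER. With $\lambda nh^{(d-1)/2}$ added points, the limit is the value of a variational problem in which the current is shared between the sampled medium and a branched transport network with exponent $2/3$.

The solution changes character in dimension five. For $d\ge5$ one straight wire is optimal, and the least ER is the original ER in parallel with a multiple of the cube of the shortest path distance. For $d\le4$ a small budget gains conductance of order $\lambda^{2d/(d+1)}$ instead of $\lambda^2$. For $d=3,4$ only networks of infinite length improve on the straight wire.
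\end{abstract}

\section{Introduction}

Many methods of data analysis begin by turning a point cloud into a graph, with an edge between every two points at distance at most $h$. The separation of two parts of the cloud is then read off from the graph. Two common ways of doing so respond very differently when points are added:
\begin{itemize}
\item \textbf{Shortest path} counts the edges on one best route. A few well-placed points can open a new route and change its value.
\item \textbf{Effective resistance (ER)} treats each edge as a resistor, so that all routes contribute. A few added points open only a thin route, which carries little current.
\end{itemize}

Between single vertices, ER degenerates in large graphs \cite{vLRH}. Bhattacharjee, Cloninger, Freund and Oslandsbotn \cite{BCFO} avoided this by measuring ER between two fixed regions and scaling the edge weights by $1/n^2$. Their reason for preferring ER to the shortest path is its stability. At the same time, their half-moon experiment shows that a dense filament can take over the current from a diffuse background. This suggests an extremal question.

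\begin{problem}[Least resistance]\label{prob}
Given a sample of $n$ points, two regions, and a budget of $k$ further points, how small can the region-based ER be made, and which arrangements of the new points achieve this?
\end{problem}

The problem can be read as one of design, or as the worst case of contamination. Our answer starts from the observation behind the scaling $1/n^2$: the number of edges between two nearby groups of points is the \emph{product} of their sizes. The conductance of a wire made of points therefore grows like the square of its material, and it pays to merge currents. Such economies of scale are the subject of branched transport.

Our contributions are the following:
\begin{itemize}
\item We find the limit of the least ER, with exact constants, for every budget $k=O(n)$ and every dimension $d\ge2$. In the critical window $k\asymp nh^{(d-1)/2}$ it is a Dirichlet problem coupled to a branched transport problem (Theorem~\ref{thm:main}).
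\item We solve the limit problem in closed form for $d\ge5$. The answer interpolates between ER and the cube of the shortest path distance (Corollary~\ref{cor}).
\item We show that this closed form fails for $d\le4$, find the true order of the gain for small budgets, and prove that for $d=3,4$ it requires networks of infinite length (Theorem~\ref{thm:prop}).
\end{itemize}

Section~\ref{sec:graphs} recalls resistor graphs and treats added points without a background. Section~\ref{sec:limit} defines the limit problem. Section~\ref{sec:conv} explains the scaling and states the convergence theorem, and Section~\ref{sec:prop} describes the solution. The longer proofs are in the appendices.

\subsection{Related work}
ER between sets was studied by Song et al.~\cite{SHL}, and its large-sample limit for a fixed kernel in \cite{BCFO}. When no points are added, the limit $h\to0$ of the graph energy is known \cite{GTS}. Work on perturbed point clouds includes small displacements of the points \cite{TW}, random high-dimensional outliers \cite{CL}, and algorithms for poisoning attacks \cite{Liu}. We are not aware of an earlier limit theorem for optimally placed points.

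Minimizing resistance is a convex problem when conductance is linear in the material, both on graphs \cite{GBS} and in the continuum \cite{BB}. Alberti et al.~\cite{ABGO} study the reinforcement of a membrane by a connected network with such a linear cost. Branched transport goes back to Gilbert \cite{Gil}; see \cite{Xia,BCM}. It is known that optimizing the cross-sections of a given network can produce a concave cost \cite{BM}, and branched transport has been derived as a limit of other energies \cite{OS,CGOS}. The closest continuum model that we know is the tree root problem of Bressan and Sun \cite{BS}, which also couples an elliptic equation to an irrigation cost. The dimension count behind our critical dimension comes from \cite{DS,BS}.

Our proofs borrow three devices from geometric measure theory: deformation onto a randomly shifted grid \cite{White}, lower semicontinuity through slices \cite{CDMS}, and covering the heavily used part of a flow by finitely many of its paths \cite{BCM}.

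\section{Resistor graphs with added points}\label{sec:graphs}

Let $M$ be a metric space, with distance written $|x-y|$. Let $M_s,M_g\subset M$ be the source and sink regions, at distance $\ell>0$. A function is \emph{admissible} if it equals $1$ on $M_s$ and $0$ on $M_g$.

\subsection{Region-based effective resistance}
Fix $n$ and $h$. A finite multiset $Z\subset M$ defines a resistor graph in which two points at distance at most $h$ are joined by an edge of conductance $1/n^2$. The \emph{mass} of a group of points is their number divided by $n$.

\begin{definition}[Region-based ER \cite{BCFO}]
We set
\[
E_Z(u)=\frac1{n^2}\sum_{\{x,y\}\subset Z,\ |x-y|\le h}(u(x)-u(y))^2,
\qquad R(Z)=\frac1{\min\{E_Z(u):u\text{ admissible}\}}.
\]
\end{definition}

Averaging over coincident points and truncating do not increase the energy. We can therefore take the minimizer to be a function from $M$ to $[0,1]$. The energy is superadditive: $E_{Z\cup Z'}\ge E_Z+E_{Z'}$.

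\begin{definition}[Least ER]
For a sample $X_n$ of $n$ points and a budget $k_n$, let
\[
R_n^*=\inf\{R(X_n\cup Y):Y\subset M\text{ a multiset},\ |Y|\le k_n\},\qquad \eta_n=k_n/n .
\]
\end{definition}

We use the following standard facts about finite networks \cite[Chapters 2 and 3]{LP}. Adding edges or shorting vertices does not increase the resistance. The unit current $j$ satisfies $\sum_e j_e^2/c_e=R$, where $c_e$ is the conductance of $e$. We always orient currents from $M_g$ to $M_s$. The unit current has no cycles, so there is a random path $\gamma$ from $M_g$ to $M_s$, without repeated vertices, which traverses each edge $e$ with probability $j_e\ge0$.

\subsection{The cube law}
Suppose that $a$ and $b$ are joined by a geodesic. The \emph{chain} from $a$ to $b$ with node mass $m$ divides it into $q=\lceil|a-b|/h\rceil$ equal steps and places mass $m$ at each of the $q+1$ nodes. By Cauchy--Schwarz,
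\begin{equation}\label{eq:chain}
(u(a)-u(b))^2\le q\,m^{-2}E_{\rm chain}(u).
\end{equation}
A chain of total mass $\eta$ from $M_g$ to $M_s$ thus has resistance about $\ell^3/(\eta^2h^3)$ when $h\ll\ell$. The next lemma, a variant of the Nash-Williams inequality, shows that no arrangement does better.

\begin{lemma}\label{lem:slice}
Consider a finite network whose vertices have positions in $M$ and masses $m_a$. Suppose that every edge $ab$ has length at most $h$ and conductance $c_{ab}\le m_am_b$. Let $j$ be any function on the edges, let $g$ be $1$-Lipschitz, and let $J(t)$ be the sum of $|j_{ab}|$ over the edges with $g(a)\le t<g(b)$. Then
\[
\int_\R J(t)^{2/3}\,dt\le h\Big(\sum_am_a\Big)^{2/3}\Big(\sum_e j_e^2/c_e\Big)^{1/3}.
\]
\end{lemma}
\begin{proof}
Let $A(t)$ and $B(t)$ be the masses in $\{t-h<g\le t\}$ and $\{t<g\le t+h\}$. Let $W(t)$ be the sum of $j_e^2/c_e$ over the edges counted in $J(t)$. Cauchy--Schwarz gives $J^2\le ABW$. Moreover $\int A=\int B=h\sum m_a$ and $\int W\le h\sum j_e^2/c_e$. Now apply H\"older's inequality.
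\end{proof}

\begin{proposition}[Cube law]
In any metric space, a multiset $Z$ of mass $\eta$ has $R(Z)\ge\ell^3/(\eta^2h^3)$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:slice} to the unit current and $g=\dist(\cdot,M_g)$. We have $J\ge1$ on $(0,\ell)$.
\end{proof}

\section{Effective resistance over wire networks}\label{sec:limit}

We now add a background sample and define the object to which $R_n^*$ will converge.

\subsection{Technical conditions}\label{sec:cond}
From here on $M=\R^d/\Z^d$ is the flat torus, with $d\ge2$. The regions $M_s,M_g$ are disjoint closed balls of fixed radii in $(0,1/4)$. The sample $X_n$ consists of $n$ independent points from $\mu=\rho\,dx$, where $\rho$ is a positive $C^1$ density. The kernel radius $h=h_n$ satisfies
\[
h\to0,\qquad nh^d/\log n\to\infty .
\]
The added points may depend on the sample. We write
\[
\kappa=\frac12\int_{|z|\le1}z_1^2\,dz,\qquad
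\cE(f)=\kappa\int_M|\nabla f|^2\rho^2\,dx,\qquad
\cD(\xi)=\int_M\frac{|\xi|^2}{\kappa\rho^2}\,dx .
\]
These are the energy of a voltage $f$ and the dissipation of a current $\xi\in L^2(M;\R^d)$. Let $v$ be the admissible minimizer of $\cE$. By elliptic regularity \cite[Section 8.11]{GT}, it is Lipschitz on $M$ and $C^1$ outside the two balls.

\subsection{Defining the limit object}

\begin{definition}[Wire network]
A \emph{wire} $(a,b,\theta)$ is a shortest segment from $a$ to $b\ne a$, with a flux $\theta>0$. A \emph{network} $N$ is a finite or countable family of wires $(a_i,b_i,\theta_i)$, with lengths $l_i$, such that $\sum\theta_il_i<\infty$ and
\[
\cG(N)=\sum_i\theta_i^{2/3}\,l_i<\infty .
\]
\end{definition}

The quantity $\cG$ is Gilbert's energy with exponent $2/3$. For Lipschitz $f$ we write
\[
\xi(f)=\int_M\xi\cdot\nabla f\,dx,\qquad N(f)=\sum_i\theta_i\,(f(b_i)-f(a_i)).
\]
For real $\eps$, the network $\eps N$ has its fluxes multiplied by $|\eps|$, and its wires reversed if $\eps<0$.

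\begin{definition}[Least ER in the continuum]\label{def:limit}
A pair $(\xi,N)$ is a \emph{unit flow} if $\xi(f)+N(f)=1$ for every admissible Lipschitz $f$. For $\lambda\ge0$, let
\[
\cR(\lambda)=\inf\big\{\cD(\xi)+\lambda^{-2}\cG(N)^3:\ (\xi,N)\text{ a unit flow}\big\}.
\]
We call the expression in braces the \emph{cost} of the flow. For $\lambda=0$ only the empty network is allowed, and the cost is $\cD(\xi)$.
\end{definition}

The constraint is Kirchhoff's law for the medium and the wires together, so current may pass from one to the other. The field $\xi_v=\kappa\rho^2\nabla v/\cE(v)$ is a unit flow without wires. Since $\xi(v)^2\le\cD(\xi)\cE(v)$ for every $\xi$, it follows that $\cR(0)=\cD(\xi_v)=1/\cE(v)$.

\section{Convergence towards the least resistance}\label{sec:conv}

\subsection{Scaling}
\paragraph{Intuition} The sample alone has resistance of order $h^{-d-2}$. A chain of length $l$ and mass $\lambda h^{(d-1)/2}$ has resistance about $h^{-d-2}\,l^3/\lambda^2$, which is of the same order. Now divide the budget $\lambda$ into shares $\lambda_i$, for chains of lengths $l_i$ that carry currents $\theta_i$. In units of $h^{-d-2}$ they dissipate $\sum\theta_i^2l_i^3/\lambda_i^2$. By H\"older's inequality the best division gives $\lambda^{-2}(\sum\theta_i^{2/3}l_i)^3$, which is the term in Definition~\ref{def:limit}.

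This calculation leaves two things open. The added points need not form chains: they could, for instance, form a fine dust that raises the conductivity of the medium. In the other direction, a network may have infinitely many wires, and it has to be built from finitely many points without losing its contact with the medium.

\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
Assume the conditions of Section~\ref{sec:cond}. Suppose that $\eta_n$ is bounded and that $\eta_nh^{-(d-1)/2}\to\lambda\in[0,\infty]$. Then the following hold almost surely:
\begin{enumerate}
\item If $\lambda<\infty$, then $h^{d+2}R_n^*\to\cR(\lambda)$.
\item If $\lambda=\infty$, then $\eta_n^2h^3R_n^*\to\ell^3$.
\end{enumerate}
\end{theorem}

Part 2 is proved in Appendix~\ref{app:sample}. The upper bound in part 1 is proved in Appendix~\ref{app:upper}, and the lower bound in Appendix~\ref{app:lower}.

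\section{Properties of the least resistance}\label{sec:prop}

The simplest competitor sends a share $\vartheta$ of the current along one shortest wire from $M_g$ to $M_s$, and the rest along $\xi_v$. Its cost is $(1-\vartheta)^2\cR(0)+\vartheta^2\ell^3/\lambda^2$. Minimizing over $\vartheta$ gives the law of parallel resistors,
\begin{equation}\label{eq:par}
\cR(\lambda)\le\cR_\parallel(\lambda):=\Big(\frac1{\cR(0)}+\frac{\lambda^2}{\ell^3}\Big)^{-1}.
\end{equation}

To do better, the network must exchange current with the medium. A medium with finite dissipation can only exchange current with a set of positive capacity, which roughly means a set of dimension above $d-2$. A tree of finite Gilbert energy can only feed a set of dimension up to $1/(1-2/3)=3$. This leaves room exactly when $d<5$.

\begin{theorem}\label{thm:prop}
The limit object has the following properties.
\begin{enumerate}
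\item If $d\ge5$, then $\cR(\lambda)=\cR_\parallel(\lambda)$ for all $\lambda$.
\item If $2\le d\le4$, there are $c,C>0$ such that, for all small $\lambda>0$,
\[
c\,\lambda^{2d/(d+1)}\le\frac1{\cR(\lambda)}-\frac1{\cR(0)}\le C\,\lambda^{2d/(d+1)} .
\]
In particular $\cR(\lambda)<\cR_\parallel(\lambda)$ for small $\lambda>0$.
\item If $2\le d\le4$ and $v$ is not affine along some shortest segment from $M_g$ to $M_s$, then $\cR(\lambda)<\cR_\parallel(\lambda)$ for every $\lambda>0$.
\item If $d\in\{3,4\}$ and a unit flow has cost below $\cR_\parallel(\lambda)$, then the union of its wires has infinite length.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix~\ref{app:prop}.
\end{proof}

\begin{corollary}\label{cor}
Let $d\ge5$ and $k_n=O(n)$. Almost surely,
\[
\frac1{R_n^*}=(1+o(1))\Big(\frac1{R(X_n)}+\frac{\eta_n^2h^3}{\ell^3}\Big).
\]
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm:main} is deterministic on one event of probability one, so it applies along every subsequence on which $\eta_nh^{-(d-1)/2}$ converges in $[0,\infty]$. Use it with the budgets $k_n$ and $0$, together with Theorem~\ref{thm:prop}(1).
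\end{proof}

\begin{remark}
The exact limit is proved for the flat torus and the radial kernel. For $d\le4$ we do not have a closed form for $\cR$, and we do not claim that the infimum in Definition~\ref{def:limit} is attained.
\end{remark}

\appendix

\section{Estimates for the sample}\label{app:sample}

Unless stated otherwise, $c,C>0$ depend only on $d,\rho,M_s,M_g$, and $n$ is large. We write $X=X_n$ and $\eta=\eta_n$, and $\mu_n$ for the empirical measure of $X$.

Since $nh^d/\log n\to\infty$, we can partition $M$ into congruent \emph{small cubes} $P$ with side $o(h)$ and $n|P|/\log n\to\infty$. Chernoff's bound and the Borel--Cantelli lemma give, almost surely,
\begin{equation}\label{eq:equi}
\max_P\big|\mu_n(P)/\mu(P)-1\big|\to0 .
\end{equation}
We fix a sample with this property. It implies that, for fixed $\alpha>0$, every ball of radius $\alpha h$ has $\mu_n$-mass between $c(\alpha h)^d$ and $C(\alpha h)^d$. Comparing Riemann sums also gives, for every continuous $F$,
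\begin{equation}\label{eq:riemann}
h^{-d}\iint_{|x-y|\le h}F\Big(x,\frac{y-x}h\Big)d\mu_n(x)\,d\mu_n(y)\to\int_M\rho(x)^2\int_{|z|\le1}F(x,z)\,dz\,dx .
\end{equation}

\begin{lemma}\label{lem:dual}
For $u:M\to[0,1]$, let $\bar u$ equal the $\mu_n$-average of $u$ on each small cube. For every smooth vector field $\zeta$, uniformly in $u$,
\[
\Big|\int_M\bar u\,\dv\zeta\,dx\Big|\le(\cD(\zeta)+o(1))^{1/2}\big(h^{-d-2}E_X(u)\big)^{1/2}+o(1).
\]
\end{lemma}
\begin{proof}
Let $h_0=h-2\operatorname{diam}P=(1-o(1))h$. If $|x-y|\le h_0$, all points of the small cubes containing $x$ and $y$ are mutually adjacent. By Jensen's inequality and \eqref{eq:equi},
\[
\frac12\iint_{|x-y|\le h_0}(\bar u(x)-\bar u(y))^2d\mu(x)\,d\mu(y)\le(1+o(1))E_X(u).
\]
By symmetry and Taylor expansion,
\begin{align*}
\frac12\int_M\int_{|z|\le h_0}(\bar u(x+z)-\bar u(x))\,z\cdot\zeta(x+\tfrac z2)\,dz\,dx
&=-\int_M\bar u(x)\int_{|z|\le h_0}z\cdot\zeta(x+\tfrac z2)\,dz\,dx\\
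&=-\kappa h_0^{d+2}\int_M\bar u\,\dv\zeta\,dx+O(h^{d+3}).
\end{align*}
Cauchy--Schwarz with the weight $\rho(x)\rho(x+z)$ bounds the square of the left side by $E_X(u)\,h^{d+2}\kappa^2(\cD(\zeta)+o(1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Here $k_nh\to\infty$, so we can spend all but a vanishing fraction of the budget on one shortest chain. By \eqref{eq:chain}, $R_n^*\le(1+o(1))\ell^3/(\eta^2h^3)=o(h^{-d-2})$.

Conversely, take any $Y$ within the budget with $R=R(X\cup Y)=o(h^{-d-2})$. For the unit current and $g=\dist(\cdot,M_g)$, split the function $J$ of Lemma~\ref{lem:slice} as $J_0+J_1$, where $J_1$ counts the edges inside $Y$. The other edges have total conductance at most $C(1+\eta)h^d$. Hence $\int J_0\le h\,(C(1+\eta)h^dR)^{1/2}\to0$. Since $J\ge1$ on $(0,\ell)$, Lemma~\ref{lem:slice} gives
\[
\ell\le\int_0^\ell J_1^{2/3}+\int_0^\ell J_0^{2/3}\le h\,\eta^{2/3}R^{1/3}+o(1).\qedhere
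\]
\end{proof}

\section{Proof of the upper bound in Theorem~\ref{thm:main}}\label{app:upper}

Let $\lambda<\infty$. Fix a unit flow $(\xi,N)$, with $N$ empty if $\lambda=0$, and a small $\eps>0$. Choose a finite $I$ and a smooth field $\zeta$ such that
\[
\sum_{i>I}\theta_i^{2/3}l_i\le\eps,\qquad\|\xi-\zeta\|_2^2\le\eps .
\]
The first $I$ wires will be built as chains. The remaining wires will be merged on a grid.

\subsection{Moving the flow to a grid}
Let $s=1/\lceil100\sqrt d/h\rceil$. A \emph{site} is a point $z\in s\Z^d/\Z^d$. A \emph{link} $e=(z,z')$ joins $z$ to its neighbor in a positive coordinate direction, and $\nabla_eU=U(z')-U(z)$. Sites within $3\sqrt d\,s$ of $M_s$ are \emph{source sites}, and sink sites are defined in the same way. A function $U$ on the sites is admissible if it is $1$ on source sites and $0$ on sink sites.

For a shift $\omega\in[0,s)^d$, let $\pi(x)=z$ when $x\in z+\omega+[0,s)^d$. Each link $e$ corresponds to the common face of two of these cubes. Let $J_e^\xi$ be the flux of $\xi$ through that face. Let $J_e$ be the signed sum of the $\theta_i$ over the crossings of that face by wires with $i>I$.

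\begin{lemma}\label{lem:grid}
There is a shift for which these quantities are well defined,
\begin{equation}\label{eq:small}
s^{2-d}\sum_e(J_e^{\xi-\zeta})^2+s\sum_e|J_e|^{2/3}\le C\eps ,
\end{equation}
and every admissible $U$ satisfies
\begin{equation}\label{eq:kirch}
\sum_e(J^\xi_e+J_e)\nabla_eU+\sum_{i\le I}\theta_i\big(U(\pi b_i)-U(\pi a_i)\big)=1 .
\end{equation}
\end{lemma}
\begin{proof}
Take $\omega$ uniformly at random. Wire $i$ crosses at most $\sqrt d\,l_i/s$ faces in expectation. So $J_e$ converges absolutely almost surely, and subadditivity of $t^{2/3}$ gives $\mathbb E\,s\sum|J_e|^{2/3}\le\sqrt d\,\eps$. Cauchy--Schwarz on each face and Fubini's theorem give $\mathbb E\,s^{2-d}\sum(J_e^{\xi-\zeta})^2\le\eps$. Thus \eqref{eq:small} holds with positive probability.

Fix an admissible $U$. The left side of \eqref{eq:kirch} is an integrable function $\Lambda(\omega)$. Let $\varphi$ be a smooth probability density with compact support in $(0,s)^d$. The function $f=\int\varphi(\omega)\,U\circ\pi_\omega\,d\omega$ is smooth and admissible, and Fubini's theorem gives $\int\varphi\Lambda=\xi(f)+N(f)=1$. Hence $\Lambda=1$ almost everywhere. The admissible $U$ form a finite-dimensional affine space, so for almost every shift \eqref{eq:kirch} holds for all of them.
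\end{proof}

\subsection{Placing the points}
Fix such a shift. For a source or sink site $z$, let $p(z)$ be the nearest point of the corresponding region. For other sites let $p(z)=z$. Then $|p(z)-z|\le0.03h$. If $N$ is empty, we add no points. Otherwise, for a constant $\beta>0$ chosen below, $Y$ is the union of the following groups:
\begin{itemize}
\item for each $i\le I$, the chain from $p(\pi a_i)$ to $p(\pi b_i)$ with node mass $m_i=\beta\,\theta_i^{2/3}h^{(d+1)/2}$;
\item for each \emph{heavy} link $e=(z,z')$, meaning $|J_e|^{4/3}\ge h^{d-1}$, mass $m_e=|J_e|^{2/3}h^{(d+1)/2}$ at both $p(z)$ and $p(z')$.
\end{itemize}
We round all masses up to multiples of $1/n$. Since $m_i\gg h^d$, $m_e\ge h^d$ and $h^d\gg1/n$, this changes them by a factor $1+o(1)$. Chain $i$ has $q_i=(1+o(1))l_i/h$ steps. By \eqref{eq:small}, the mass of $Y$ is at most $h^{(d-1)/2}(\beta\cG(N)+C_0\eps+o(1))$ for a constant $C_0$. We take
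\[
\beta=\frac{\lambda-(C_0+1)\eps}{\cG(N)},
\]
so that $Y$ is within the budget. Call a site \emph{occupied} if it is an end of a heavy link, or equals $\pi a_i$ or $\pi b_i$ for some $i\le I$.

\subsection{Finishing the proof}
Let $u$ be the minimizing voltage for $X\cup Y$, and let $\hat E=h^{-d-2}E_{X\cup Y}(u)$. Put $B_z=B(z,h/4)$. Define $U(z)=u(p(z))$ at occupied sites, and $U=1$ and $U=0$ at source and sink sites. These rules are consistent. At all other sites let $U(z)$ be the $\mu_n$-average of $u$ on $B_z$.

In every case $U(z)$ is the average of $u$ over a group of vertices in $B_z$ of mass at least $ch^d$. For a source or sink site this holds because the region meets $B_z$ in a set containing a ball of radius $h/20$. Let $E_z$ be the energy of the edges inside $B(z,h/2)$, where all points are mutually adjacent. Jensen's inequality gives
\[
(\nabla_eU)^2\le Ch^{-2d}E_z\quad\text{for }e=(z,z'),\qquad\int_{B_z}(u-U(z))^2d\mu_n\le Ch^{-d}E_z .
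\]
We have $\sum_zE_z\le CE_{X\cup Y}(u)$, and every small cube that meets $\pi^{-1}(z)$ lies in $B_z$. Therefore
\begin{equation}\label{eq:U}
s^{d-2}\sum_e(\nabla_eU)^2\le C\hat E,\qquad\|U\circ\pi-\bar u\|_2^2\le Ch^2\hat E .
\end{equation}
We now bound the terms of \eqref{eq:kirch}.
\begin{enumerate}
\item The term with $J^\zeta$ equals $-\int U\circ\pi\,\dv\zeta\,dx$. By \eqref{eq:U} and Lemma~\ref{lem:dual}, it is at most
\[
(\cD(\zeta)+o(1))^{1/2}(h^{-d-2}E_X(u))^{1/2}+o(1)(1+\hat E^{1/2}).
\]
\item The term with $J^{\xi-\zeta}$ is at most $C(\eps\hat E)^{1/2}$, by \eqref{eq:small} and \eqref{eq:U}.
\item The links that are not heavy have $s^{2-d}\sum J_e^2\le s^{2-d}h^{d-1}\sum|J_e|^{2/3}\le C\eps$. They also contribute at most $C(\eps\hat E)^{1/2}$.
\item The heavy links have $\sum m_e^2(\nabla_eU)^2\le E_Y(u)$ and $\sum J_e^2/m_e^2\le Ch^{-d-2}\eps$. They contribute at most $C(\eps\hat E)^{1/2}$.
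\item By \eqref{eq:chain} and superadditivity, the chains contribute at most
\[
\Big(\sum_{i\le I}\frac{\theta_i^2q_i}{m_i^2}\Big)^{1/2}E_Y(u)^{1/2}\le\big(\beta^{-2}\cG(N)+o(1)\big)^{1/2}(h^{-d-2}E_Y(u))^{1/2}.
\]
\end{enumerate}
Since $E_X+E_Y\le E_{X\cup Y}$, Cauchy--Schwarz gives
\[
1-o(1)\le\hat E^{1/2}\Big[\big(\cD(\zeta)+\beta^{-2}\cG(N)\big)^{1/2}+C\eps^{1/2}+o(1)\Big],
\]
where the term with $\beta$ is absent if $N$ is empty. Recall that $1/\hat E=h^{d+2}R(X\cup Y)$. Let $n\to\infty$, then $\eps\to0$, and take the infimum over unit flows. We obtain $\limsup h^{d+2}R_n^*\le\cR(\lambda)$. \qed

\section{Proof of the lower bound in Theorem~\ref{thm:main}}\label{app:lower}

Let $\lambda<\infty$, and let $Y=Y_n$ be within the budget. Along a subsequence, suppose that $h^{d+2}R(X\cup Y)\to R_\infty<\infty$. We must show that $R_\infty\ge\cR(\lambda)$. We pass to further subsequences freely. Fix $\delta\in(0,1)$. In this appendix constants may also depend on $\delta$, $\lambda$ and $R_\infty$.

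\subsection{Splitting the current}
Partition $M$ into congruent cubes of diameter between $\delta h/2$ and $\delta h$. In each cube, short the added points into one vertex, called a \emph{hub}. Place the hub at one of these points, choosing one in $M_s\cup M_g$ if possible. Let $m_a$ be the mass of hub $a$. The resistance $R$ of the new network is at most $R(X\cup Y)$. Its edges have length at most $h'=(1+2\delta)h$, and two hubs are joined with conductance at most $m_am_b$.

Let $j$ be its unit current and $\gamma$ the associated random path. Draw each edge $e$ as an oriented segment with unit tangent $\tau_e$, and define the vector measure
\[
S_n=\sum_ej_e\,\tau_e\,\cH|_e=\Xi_n+Z_n+T_n .
\]
The three parts come from the edges with two, one and no sample endpoints. A hat denotes the same sum without $\tau_e$, which is a positive measure. For $f\in C^1(M)$, the integral $\int\nabla f\cdot dS_n$ is the expected increase of $f$ along $\gamma$. Hence
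\begin{equation}\label{eq:div}
\Big|\int\nabla f\cdot dS_n\Big|\le2\|f\|_\infty,\qquad\text{and}\qquad\int\nabla f\cdot dS_n=1\ \text{ if $f$ is admissible.}
\end{equation}
Let $A$ and $B$ be the limits of $h^{d+2}\sum j_e^2/c_e$ over the edges of $\Xi_n$ and of $T_n$. Then $A+B\le R_\infty$.

\paragraph{Edges within the sample} For continuous $\zeta$, Cauchy--Schwarz and \eqref{eq:riemann} give
\[
\limsup\Big|\int\zeta\cdot d\Xi_n\Big|^2\le A\,\kappa\int|\zeta|^2\rho^2\,dx .
\]
In the same way $\limsup|\int\varphi\,d\hat\Xi_n|\le C\|\varphi\|_2$ for continuous $\varphi$. So, weakly as measures, $\Xi_n\to\xi\,dx$ with $\cD(\xi)\le A$, and $\hat\Xi_n\to G\,dx$ with $G\in L^2$.

\paragraph{Mixed edges} Their total conductance is at most $C\eta h^d$. Thus $\hat Z_n(M)\le h'(C\eta h^dR)^{1/2}\le C\eta^{1/2}\to0$.

\paragraph{Edges between hubs} Let $J_a$ be the current that leaves hub $a$ along such edges, and let $w_a$ be their dissipation $\sum j_e^2/c_e$. Since $\gamma$ repeats no vertex, $J_a\le\Pr[a\in\gamma]\le1$. Let $m_a'$ be the mass of the hubs within $h'$ of $a$. There are at most $C$ of them, so $\sum m_a'\le C\eta$. By Cauchy--Schwarz $J_a^2\le m_am_a'w_a$, and H\"older's inequality gives
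\begin{equation}\label{eq:crude}
h\sum_aJ_a\le h\sum_aJ_a^{2/3}\le Ch\,(\eta^2R)^{1/3}\le C .
\end{equation}
In particular $\hat T_n(M)$ is bounded, and so is the expected length $\hat S_n(M)$ of $\gamma$. We pass to weak limits
\[
T_n\to T,\qquad\hat T_n\to\hat T,\qquad h^{-(d-1)/2}\sum_am_a\delta_a\to m,\qquad h^{d+2}\sum_aw_a\delta_a\to w .
\]
Here $\delta_a$ is the point mass at $a$. We have $|T|\le\hat T$, $m(M)\le\lambda$ and $w(M)=B$. The limit $S=\xi\,dx+T$ of $S_n$ satisfies \eqref{eq:div}.

\subsection{The added points form wires}

\begin{lemma}\label{lem:rect}
There are compact embedded $C^1$ arcs $\Gamma_i$, with unit tangents $\tau$, and disjoint Borel sets $\Sigma_i\subset\Gamma_i$ such that $T=\theta\tau\,\cH|_\Sigma$. Here $\Sigma=\bigcup\Sigma_i$, and $\theta$ is a real integrable function.
\end{lemma}
\begin{proof}
Draw $K$ independent copies of $\gamma$. They all miss hub $a$ with probability at most $(1-J_a)^K$. Since $J^{1/3}(1-J)^K\le K^{-1/3}$ for $J\in[0,1]$, \eqref{eq:crude} gives
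\[
\mathbb E\Big[h'\sum_{a\text{ missed}}J_a\Big]\le CK^{-1/3}.
\]
By Markov's inequality we can choose $K$ paths of total length at most $CK$ for which the sum in brackets is at most $CK^{-1/3}$. By the Arzel\`a--Ascoli theorem they converge, along a subsequence, to $K$ Lipschitz curves. Let $F_K$ be their union. For large $n$, every edge of $T_n$ at a fixed positive distance from $F_K$ starts at a missed hub. Hence $\hat T(M\setminus F_K)\le CK^{-1/3}$.

It follows that $T$ is concentrated on $F=\bigcup_KF_K$. This set is Lebesgue null because $d\ge2$, so $T=S|_F$. Up to an $\cH$-null set, $F$ is covered by countably many $C^1$ arcs \cite[Chapter 2]{AFP}.

Let $g,\varphi\in C^1(M)$, and let $O\subset\R$ be a compact null set. Choose $\chi_k\in C^1(\R)$ with $\chi_k\to0$ uniformly, $0\le\chi_k'\le1$, and $\chi_k'\to1_O$ pointwise. Applying \eqref{eq:div} to $\varphi\,\chi_k(g)$ and letting $k\to\infty$ gives $\int_{g^{-1}(O)}\varphi\,\nabla g\cdot dS=0$. So the measure $\nabla g\cdot S$ vanishes on $g^{-1}(O)$.

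Taking local coordinates for $g$ shows that $S$ vanishes on $\cH$-null sets. Each $C^1$ arc lies locally in the common zero set of $d-1$ functions with independent gradients. Taking these for $g$, with $O=\{0\}$, shows that $S$ is tangent to the arc. The Radon--Nikodym theorem completes the proof.
\end{proof}

\begin{lemma}\label{lem:sharp}
We have $\int_\Sigma|\theta|^{2/3}d\cH\le(1+2\delta)\,\lambda^{2/3}B^{1/3}$.
\end{lemma}
\begin{proof}
Let $\dot m$ and $\dot w$ be the densities of the absolutely continuous parts of $m$ and $w$ with respect to $\cH|_{\Gamma_i}$. Write $B_r=B(x,r)$. By Besicovitch's differentiation theorem, $\cH$-almost every $x\in\Sigma_i$ satisfies, as $r\to0$,
\begin{equation}\label{eq:blow}
\frac{m(\bar B_r)}{2r}\to\dot m(x),\qquad\frac{w(\bar B_r)}{2r}\to\dot w(x),\qquad\big|S-\theta(x)\tau(x)\cH|_{\Gamma_i}\big|(B_r)=o(r).
\end{equation}
Fix such an $x$ in the interior of the arc, and put $g(y)=\tau(x)\cdot(y-x)$ near $x$. Fix a small $r$ and $\varphi\in C_c^1(B_r)$ with $0\le\varphi\le1$.

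Let $\Phi_n$ be the density of the image of the measure $\varphi\,\tau(x)\cdot S_n$ under $g$. Thus $\Phi_n(t)$ is the net current through $\{g=t\}$, weighted by $\varphi$. For $\chi\in C_c^1(\R)$, \eqref{eq:div} gives
\[
\Big|\int\chi'\Phi_n\,dt\Big|=\Big|\int\nabla(\varphi\,\chi(g))\cdot dS_n-\int\chi(g)\nabla\varphi\cdot dS_n\Big|\le C_\varphi\|\chi\|_\infty .
\]
So the $\Phi_n$ have bounded variation, uniformly in $n$, and are supported in $[-r,r]$. They therefore converge in $L^1$ to the density $\Phi$ of the image of $\varphi\,\tau(x)\cdot S$.

We bound the contribution of $T_n$ to $\Phi_n$ by Lemma~\ref{lem:slice}, applied with $h'$ to the edges between hubs that meet $B_r$. The remaining contribution has $L^1$ norm at most $(\hat\Xi_n+\hat Z_n)(B_r)$. By subadditivity of $t^{2/3}$ and H\"older's inequality, we get in the limit
\begin{equation}\label{eq:Phi}
\int|\Phi|^{2/3}dt\le(1+2\delta)\,m(\bar B_r)^{2/3}w(\bar B_r)^{1/3}+(2r)^{1/3}\Big(\int_{B_r}G\Big)^{2/3}.
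\end{equation}
The right side does not depend on $\varphi$. Letting $\varphi$ increase to $1_{B_r}$, we see that \eqref{eq:Phi} also holds for $\varphi=1_{B_r}$.

For this choice, \eqref{eq:blow} gives $\|\Phi-\theta(x)1_{[-r,r]}\|_1=o(r)$. Also $\int_{B_r}G\le Cr^{d/2}\|G\|_{L^2(B_r)}=o(r)$, since $d\ge2$. Dividing \eqref{eq:Phi} by $2r$ and letting $r\to0$ gives
\[
|\theta(x)|^{2/3}\le(1+2\delta)\,\dot m(x)^{2/3}\dot w(x)^{1/3}.
\]
Integrate over the disjoint sets $\Sigma_i$ and apply H\"older's inequality.
\end{proof}

\subsection{Finishing the proof}
We turn $T$ into a network. Fix $\eps>0$ and parametrize $\Gamma_i$ by arclength. Approximate $\theta1_{\Sigma_i}$ in $L^1$ by a rapidly converging sequence of step functions, and take successive differences. On a bounded interval, $\int|\phi|^{2/3}$ is small when $\int|\phi|$ is. We obtain an expansion $\theta1_{\Sigma_i}=\sum_kc_k1_{I_k}$ in $L^1$, with intervals $I_k$, such that
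\[
\sum_k|c_k|^{\alpha}|I_k|\le\int_{\Sigma_i}|\theta|^\alpha d\cH+\eps2^{-i}\qquad\text{for }\alpha=\tfrac23\text{ and }\alpha=1 .
\]
Replace each subarc $I_k$ by a wire with the same endpoints and flux $|c_k|$, oriented by the sign of $c_k$. Together these wires form a network $N$. It satisfies $N(f)=\int\nabla f\cdot dT$ for $f\in C^1(M)$, and Lemma~\ref{lem:sharp} gives
\[
\cG(N)\le(1+2\delta)\lambda^{2/3}B^{1/3}+\eps .
\]
If $\lambda=0$, then $T=0$ and we take $N$ empty.

By \eqref{eq:div}, $\xi(f)+N(f)=1$ for admissible $f\in C^1(M)$. An admissible Lipschitz $f$ is a limit of such functions, uniformly and in $H^1$, with bounded Lipschitz constants. To see this, compose $f$ with a piecewise linear map that is constant near $0$ and $1$, and then mollify. By dominated convergence, $(\xi,N)$ is a unit flow.

Letting $\eps\to0$, we obtain $\cR(\lambda)\le A+(1+2\delta)^3B\le(1+2\delta)^3R_\infty$. Finally let $\delta\to0$. \qed

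\section{Proof of Theorem~\ref{thm:prop}}\label{app:prop}

We may assume $\lambda>0$. For a Borel set $H$ of finite length, let $d_H(x,y)$ be the infimum of $\cH(\Gamma\setminus H)$ over rectifiable curves $\Gamma$ from $x$ to $y$. This is a pseudometric, it is at most $|x-y|$, and it vanishes along segments contained in $H$. A curve from $x$ to $y$ has length at least $r$ inside $\bar B(x,r)$ if $r\le|x-y|$. Therefore
\begin{equation}\label{eq:dH}
\cH(H\cap\bar B(x,r))\ge r-d_H(x,y)\qquad\text{for }r\le|x-y| .
\end{equation}

\subsection{Networks that make no contact: parts 1 and 4}

\begin{lemma}\label{lem:decouple}
Let $d\ge3$, and let $(\xi,N)$ be a unit flow. Let $H_r$ be the union of the wires with $\theta_i>r^3$. If $\liminf_{r\to0}r^{d-3}\cH(H_r)<\infty$, then the cost of the flow is at least $\cR_\parallel(\lambda)$.
\end{lemma}
\begin{proof}
We first show that $N(f)$ is the same for all admissible $f$. Let $\phi$ be a Lipschitz function that vanishes on $M_s\cup M_g$. Let $F$ be the set of endpoints of the first $I$ wires, and put
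\[
\psi=\big(1-d_{H_r}(\cdot,F)/r\big)_+ .
\]
This function is $1/r$-Lipschitz, equals $1$ on $F$, and is constant on each wire in $H_r$.

Suppose that $\psi(x)>0$. By \eqref{eq:dH}, either $x$ is within $2r$ of $F$, or $\cH(H_r\cap\bar B(x,2r))\ge r$. By Fubini's theorem, $\{\psi>0\}$ has volume at most $C(Ir^d+r^{d-1}\cH(H_r))$. This is $O(r^2)$ along a sequence $r\to0$. Along that sequence $\|\nabla(\psi\phi)\|_2$ is bounded, while the $L^2$ norm of $\xi$ on $\{\psi>0\}$ tends to zero. Hence $N(\psi\phi)=-\xi(\psi\phi)\to0$.

On the other hand,
\[
|N((1-\psi)\phi)|\le\Lip(\phi)\sum_{i>I}\theta_il_i+\|\phi\|_\infty\sum_{\theta_i\le r^3}\frac{\theta_il_i}r .
\]
The last sum is at most $\sum_{\theta_i\le r^3}\theta_i^{2/3}l_i$, which tends to zero. Letting $r\to0$ and then $I\to\infty$ gives $N(\phi)=0$.

So $N(f)=\vartheta$ and $\xi(f)=1-\vartheta$ for some real $\vartheta$ and all admissible $f$. Taking $f=v$ gives $\cD(\xi)\ge(1-\vartheta)^2\cR(0)$. Next let $g=\dist(\cdot,M_g)$ and
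\[
J(t)=\sum_i\theta_i\big(1_{t<g(b_i)}-1_{t<g(a_i)}\big).
\]
For every Lipschitz $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[\ell,\infty)$, we have $\int_0^\ell\chi'J=N(\chi(g))=\vartheta$. Hence $J=\vartheta$ almost everywhere on $(0,\ell)$, and $|\vartheta|^{2/3}\ell\le\int|J|^{2/3}\le\cG(N)$. The cost is thus at least $(1-\vartheta)^2\cR(0)+\vartheta^2\ell^3/\lambda^2\ge\cR_\parallel(\lambda)$.
\end{proof}

Every network has $r^2\cH(H_r)\le\cG(N)$. So for $d\ge5$ the lemma applies to all unit flows, and with \eqref{eq:par} this proves part 1. For $d=3,4$ it applies whenever the union of the wires has finite length, which proves part 4.

\subsection{Networks that make contact: parts 2 and 3}

\begin{lemma}\label{lem:tree}
Let $2\le d\le4$, and let $Q$ be a closed cube with small side $\delta$ and center $p$. There are a probability measure $\sigma_Q$ on $Q$ and a network $N_Q$ with $\cG(N_Q)\le C\delta$ such that, for all Lipschitz $f$,
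\[
N_Q(f)=\int f\,d\sigma_Q-f(p),\qquad\Big|\int f\,d\sigma_Q-\avg_Qf\Big|\le C\delta^{1-d/2}\|\nabla f\|_{L^2(Q)} .
\]
\end{lemma}
\begin{proof}
Divide $Q$ into $4^d$ equal cubes, keep $K=2^{2d-3}$ of them, and repeat inside each kept cube. Let $\sigma_Q$ be the limit of the uniform distributions on the successive generations. Join the center of each kept cube of generation $j-1$ to the centers of its kept children, by wires of flux $K^{-j}$. The formula for $N_Q(f)$ follows by telescoping. Since $K\le32$, we have $\cG(N_Q)\le C\delta\sum_j(K^{1/3}/4)^j\le C\delta$.

Let $A_j$ be the average of $f$ over generation $j$. Poincar\'e's inequality on each of its $K^j$ cubes, followed by Cauchy--Schwarz, gives
\[
|A_{j+1}-A_j|\le C(\delta4^{-j})^{1-d/2}K^{-j/2}\|\nabla f\|_{L^2(Q)}=C\delta^{1-d/2}2^{-j/2}\|\nabla f\|_{L^2(Q)} .
\]
Now sum over $j$.
\end{proof}

We use two further facts. By the Riesz representation theorem, a linear functional of $f$ bounded by $K\|\nabla f\|_2$ equals $\xi'(f)$ for a field with $\cD(\xi')\le CK^2$. And for real $\alpha$,
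\begin{equation}\label{eq:expand}
\cD(\alpha\xi_v+\xi')=\alpha^2\cR(0)+2\alpha\cR(0)\,\xi'(v)+\cD(\xi').
\end{equation}

\begin{proof}[Proof of the lower bound in part 2]
Choose a point outside the two regions at which $\nabla v\ne0$. Take cubes $Q_\pm$ of side $\delta$, with centers at distance $4\sqrt d\,\delta$ from this point in the directions $\pm\nabla v$. Let $N'$ consist of $-N_{Q_-}$, a wire of flux $1$ from the center of $Q_-$ to that of $Q_+$, and $N_{Q_+}$. Then $N'(f)=\int f\,d\sigma_{Q_+}-\int f\,d\sigma_{Q_-}$. For small $\delta$ we have $N'(v)\ge c\delta$ and $\cG(N')\le C\delta$.

By Lemma~\ref{lem:tree} and Poincar\'e's inequality, there is $\xi'$ with $\xi'(f)=-N'(f)$ and $\cD(\xi')\le C\delta^{2-d}$. For $\eps>0$, the pair $(\xi_v+\eps\xi',\eps N')$ is a unit flow. By \eqref{eq:expand}, its cost is at most
\[
\cR(0)-c\eps\delta+C\eps^2(\delta^{2-d}+\delta^3/\lambda^2).
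\]
Take $\delta=\lambda^{2/(d+1)}$, and let $\eps$ be a small multiple of $\delta^{d-1}$. This gives $\cR(\lambda)\le\cR(0)-c\lambda^{2d/(d+1)}$.
\end{proof}

\begin{proof}[Proof of the upper bound in part 2]
Let $(\xi,N)$ be a unit flow, and let $L=\lambda^{2/(d+1)}\le\ell/2$. Let $H$ be the union of the wires with $\theta_i^{2/3}>\cG(N)/L$, so that $\cH(H)\le L$. With $K=\Lip(v)\ge1/\ell$, put
\[
f(x)=\max\Big\{\inf_y\big[v(y)+2Kd_H(x,y)\big],\ 1-2Kd_H(x,M_s)\Big\}.
\]
This function is $2K$-Lipschitz and constant on each wire in $H$. It is admissible, because $d_H(M_s,M_g)\ge\ell/2$ by \eqref{eq:dH}.

If $f(x)\ne v(x)$, then some $y$ has $2Kd_H(x,y)<|v(x)-v(y)|\le K|x-y|$. By \eqref{eq:dH}, $\cH(H\cap\bar B(x,r))\ge r/2$ for $r=|x-y|$. Vitali's covering lemma shows that such points $x$ are covered by balls whose radii sum to at most $CL$. They therefore have volume at most $CL^d$, and $\cE(f)\le\cE(v)+CL^d$.

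The wires outside $H$ satisfy $\sum\theta_il_i\le\cG(N)^{3/2}L^{-1/2}$. Hence
\[
1=\xi(f)+N(f)\le\cD(\xi)^{1/2}\cE(f)^{1/2}+2K\cG(N)^{3/2}L^{-1/2}.
\]
By Cauchy--Schwarz, $1/\cR(\lambda)\le\cE(v)+CL^d+4K^2\lambda^2/L$. This is the claimed bound.
\end{proof}

\begin{proof}[Proof of part 3]
Let the segment run from $a\in M_g$ to $b\in M_s$. Choose a point $p$ on it with $|p-a|=\alpha\ell$ and $v(p)\ne\alpha$. Let $\vartheta\in(0,1)$ be the optimal share in \eqref{eq:par}, so that
\[
(1-\vartheta)\cR(0)=\vartheta\ell^3/\lambda^2=\cR_\parallel(\lambda).
\]
Let $Q$ be the cube of side $\delta$ centered at $p$. Lemma~\ref{lem:tree} and the embedding $H^1\subset L^4$, valid for $d\le4$, give a field $\xi'$ with
\[
\xi'(f)=\avg_{M_g}f-\int f\,d\sigma_Q,\qquad\cD(\xi')\le C\delta^{-2}.
\]
For small real $\eps$, let $N$ consist of the wires $(a,p,\vartheta+\eps)$ and $(p,b,\vartheta)$ together with $\eps N_Q$. Then $((1-\vartheta)\xi_v+\eps\xi',N)$ is a unit flow, and
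\[
\cG(N)=\vartheta^{2/3}\ell+\tfrac23\vartheta^{-1/3}\alpha\ell\,\eps+O(\eps^2+|\eps|^{2/3}\delta).
\]
Here and below the implied constants may depend on $\lambda$. By \eqref{eq:expand}, the cost of the flow is
\[
\cR_\parallel(\lambda)\big(1+2\eps(\alpha-v(p))\big)+O\big(|\eps|\delta+\eps^2\delta^{-2}+|\eps|^{2/3}\delta\big).
\]
Take $|\eps|=\delta^{5/2}$, with the sign that makes $\eps(\alpha-v(p))$ negative. The error term is $O(\delta^{8/3})=o(|\eps|)$. For small $\delta$ the cost is therefore below $\cR_\parallel(\lambda)$.
\end{proof}

\end{document}
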